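# Can a small world pass for a blockmodel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wong, Liu and Kanade placed the stochastic blockmodel and the small-world model in one family, indexed by a distribution of latent positions on a line. Their inference algorithm needs polylogarithmic average degree. We ask which members of the family can conceal themselves when the average degree is a constant, and we prove a dichotomy. Either the latent distribution satisfies a finite system of balance conditions, and its sparse graphs are close in total variation to a blockmodel, or the whole distribution can be estimated consistently at every positive average degree. Every distribution whose support is an interval is of the second kind when the kernel exponent exceeds 1, and this fails for exponents at most 1. For exponents between 1 and 2, an interval can still hide between two atoms. The conclusion also fails in high dimension: two non-congruent convex bodies in $\mathbb R^{16}$ generate sparse graphs that no test can reliably tell apart.

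## 1 Introduction

Sparse networks can hide their structure. A blockmodel with two symmetric communities cannot be reliably distinguished from an Erdős–Rényi graph until its average degree passes the Kesten–Stigum threshold [MNS15]. This paper asks whether a continuous latent geometry can hide in the same way.

**The Unified Model.** In the model of [LWLK17], each node draws a position from a distribution $\mathcal D$ on an interval. Two nodes at distance $r$ are linked with probability proportional to $1/(r^\Delta+c_1)$, where $\Delta>1$. We call $\mathcal D$ a *world*. A world with finite support gives a blockmodel, and the uniform world gives the small-world model.

**The Inference Problem.** At polylogarithmic degree, the approach of [LWLK17] is to estimate the position of almost every node. At constant degree this is impossible, since a constant fraction of the nodes are isolated. One can still ask from which world the graph came. At low degree the graph consists almost entirely of small trees, so the question becomes what tree frequencies reveal about $\mathcal D$.

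**Our Contributions.**

*1. A dichotomy.* We characterize the worlds that can imitate a blockmodel, among those whose support has finitely many components. Every other such world is determined by its tree frequencies, up to translation and reflection. It can be learned at any positive degree, even when the graph has no giant component.

*2. The worlds that hide.* A world filling an interval can hide if and only if $\Delta\le1$. For $\Delta>1$, a hidden world needs an isolated atom at each end. For $1<\Delta<2$, two such atoms can conceal an interval between them. For $\Delta=2$, only finitely supported worlds can hide.

*3. Failure in high dimension.* We construct two smooth convex bodies in $\mathbb R^{16}$ whose uniform worlds cannot be told apart at low degree.

**Additional Related Work.** *1. Learning at bounded degree.* The closest statistical result we know is that of Abbe, Li and Sly [ALS23]. For a graphon with constant degree function, they estimate the spectral components above the Kesten–Stigum threshold. We use the known form of the kernel to recover the entire model, including at degrees where no component is above that threshold. Fitting subgraph counts goes back to [BCL11], and our indistinguishability bound adapts the second-moment method of [MNS15].

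*2. Trees and colour refinement.* Tree densities determine a graphon up to fractional isomorphism [GR22]; see also [BR11]. Lemma 3.2 is a special case of that theory. Our contribution is to determine how much this equivalence loses for the small-world kernel. Related positive results use more information: node identifiers in [KBV21], and the full list of distances in [DKR+23]. Finite point clouds that defeat refinement by distances appear in [PC22].

*3. Sources of the examples.* Our examples on the line use classical potential theory [Lan72, BGR61]. The supports of energy minimizers for related kernels are studied in [BCLR13]. The example in dimension 16 uses the Clifford systems of [FKM81] and the associated foliations [Rad14]. It is suggested by the fact that averaging along such foliations commutes with the Laplacian [LR18]. Inequivalent Clifford modules also underlie the isospectral manifolds of [Gor93].

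**Organization.** Section 2 states the results. Section 3 presents the estimator and its analysis. Section 4 treats the worlds that hide. The longer proofs are in the appendices.

## 2 Preliminaries and Summary of Results

**Basic Notation.** We write TV for total variation distance and $W_1$ for Wasserstein distance. Two worlds are *congruent* if an isometry $\iota$ of the line maps one to the other. We set $\operatorname{dist}(\mathcal D,\mathcal D')=\inf_\iota W_1(\iota_*\mathcal D,\mathcal D')$. Intervals have positive length. Constants $C$ may depend on the kernel and the worlds, but not on the parameters $n$ and $a$ below.

**The Model.** After stretching $[0,1]$ by the factor $L=c_1^{-1/\Delta}$, we may take
$$\kappa(x)=\frac1{1+|x|^\Delta}.$$
A world is a Borel probability measure $\mathcal D$ on $[0,L]$, and $S$ denotes its support. Fix $a>0$ and let $n\ge2a$. Draw $x_1,\dots,x_n$ independently from $\mathcal D$, and link each pair independently with probability $a\kappa(x_i-x_j)/n$. The law of this graph is $\mathbb P_n(\mathcal D)$. The parameters $\Delta$, $L$ and $a$ are known.

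A *blockmodel* is defined in the same way, with finitely many labels in place of positions and an arbitrary symmetric nonnegative matrix in place of $\kappa$. Its parameters do not depend on $n$.

The *potential* of a measure $\nu$ is $\kappa*\nu$. The *degree function* is $d=\kappa*\mathcal D$. A world is *tame* if $S$ is a finite union of points and closed intervals. This is the support condition of [LWLK17]. We need none of their other conditions.

**Theoretical Results.**

**Definition 2.1.** A world is *blocklike* if $S$ has a partition into closed sets $B_1,\dots,B_k$ such that, for all $i$ and $j$, the function $x\mapsto\int_{B_j}\kappa(x-y)\,\mathcal D(dy)$ is constant on $B_i$. It is *regular* if this holds with $k=1$.

**Theorem 2.2.** *Let $\Delta>1$ and let $\mathcal D$ be tame.*

*(a) If $\mathcal D$ is blocklike, then there is a blockmodel whose graph law is within $Ca^{3/2}$ of $\mathbb P_n(\mathcal D)$ in total variation, for all $a>0$ and $n\ge2a$.*

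*(b) Otherwise, for every fixed $a>0$, the estimator $\widehat{\mathcal D}$ of Section 3 satisfies $\operatorname{dist}(\widehat{\mathcal D},\mathcal D)\to0$ in probability. Moreover, the total variation distance from $\mathbb P_n(\mathcal D)$ to any blockmodel tends to 1.*

The next theorem says when case (a) occurs.

**Theorem 2.3.**

*(i) If $0<\Delta\le1$, some regular world has support $[0,L]$.*

*(ii) If $\Delta>1$, both extreme points of the support of a blocklike world are isolated.*

*(iii) If $1<\Delta<2$ and $L\ge2$, there is a regular world $\mathcal D$ whose support consists of two points and an interval between them. There is also a world $\mathcal D'$ with two equal atoms such that $\mathrm{TV}(\mathbb P_n(\mathcal D),\mathbb P_n(\mathcal D'))\le Ca^{3/2}$.*

*(iv) If $\Delta$ is an even integer, every blocklike world has finite support.*

**Corollary 2.4.** *Let $\Delta>1$. Every world whose support is a finite union of intervals can be estimated consistently at every $a>0$. If $\Delta$ is an even integer, so can every tame world with infinite support.*

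**High-dimensional Generalization.** The model makes sense in any dimension, with $|\cdot|$ the Euclidean norm. The analogue of Corollary 2.4 is false.

**Theorem 2.5.** *There are non-congruent convex bodies $\Omega^+,\Omega^-\subset\mathbb R^{16}$ with smooth boundaries whose uniform measures $\mathcal D^\pm$ satisfy*
$$\mathrm{TV}\big(\mathbb P_n(\mathcal D^+),\mathbb P_n(\mathcal D^-)\big)\le Ca^{3/2}$$
*for every $\Delta>0$, $a>0$ and $n\ge2a$. The same holds for the dilates $\lambda\Omega^\pm$, with $C\to0$ as $\lambda\to0$.*

Thus, for any prescribed constant degree, some pair of convex bodies cannot be told apart.

We leave three matters open: a convergence rate in Theorem 2.2(b), the existence of blocklike worlds containing an interval when $\Delta>2$ is not an even integer, and the case of convex bodies in dimensions 2 through 15.

## 3 Our estimator

The estimator fits tree counts. The work lies in showing that these counts determine the world.

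**Notations.** Let $T$ be a finite rooted tree whose root has subtrees $T_1,\dots,T_r$. Its *tree function* and *tree density* are
$$f_T=\prod_{j=1}^r\kappa*(f_{T_j}\mathcal D),\qquad \tau_{\mathcal D}(T)=\int f_T\,d\mathcal D .$$
The one-vertex tree gives $f_T=1$. Tree functions are continuous on $\mathbb R$ and take values in $(0,1]$. A product of tree functions is the tree function obtained by gluing the roots. Equivalently, $\tau_{\mathcal D}(T)=\mathbb E\prod_{ij\in E(T)}\kappa(x_i-x_j)$, which is weakly continuous in $\mathcal D$.

### 3.1 Estimation of the tree densities

For a tree $T$ with $v\le n$ vertices, let $N_T$ count the injective homomorphisms from $T$ to the observed graph. Put
$$\hat\tau(T)=\frac{N_T}{n(n-1)\cdots(n-v+1)\,(a/n)^{v-1}},$$
and put $\hat\tau(T)=0$ if $v>n$. List all trees as $T^{(1)},T^{(2)},\dots$, and define
$$\rho(\tau,\tau')=\sum_j2^{-j}\min\{1,|\tau(T^{(j)})-\tau'(T^{(j)})|\}.$$
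The estimator $\widehat{\mathcal D}$ is any minimizer of $\rho(\hat\tau,\tau_{\mathcal D'})$ over all worlds $\mathcal D'$, tame or not. One exists by weak compactness.

**Lemma 3.1.** *For fixed $a$ and $T$, $\hat\tau(T)\to\tau_{\mathcal D}(T)$ in probability. The same holds for a blockmodel and its tree densities.*

*Proof.* The statistic is unbiased, and vertex-disjoint copies of $T$ are independent. Two overlapping copies form a connected graph with $v'$ vertices and at least $v'-1$ edges. Such pairs therefore contribute $O(n)$ to the variance of $N_T$. The denominator has order $n$. ∎

### 3.2 Recovering the world from its tree densities

The *type* of a point $x$ is the sequence $\ell(x)=(f_T(x))_T$. Let $\Lambda=\ell_*\mathcal D$, whose support is the compact set $\Sigma=\ell(S)$. For $s\in\Sigma$, the *class* $C_s$ is $\{x\in S:\ell(x)=s\}$.

**Lemma 3.2.** *The tree densities determine $\Lambda$. There are probability measures $\nu_s$ on $C_s$, for all $s\in\Sigma$, such that $\mathcal D=\int\nu_s\,\Lambda(ds)$ and each potential $U_s=\kappa*\nu_s$ is constant on every class. The function*
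$$Q(s,s')=\iint\kappa(x-y)\,\nu_s(dx)\,\nu_{s'}(dy)$$
*is determined by $\Lambda$.*

The proof is in Appendix A. The lemma says that trees reveal the kernel averaged over classes. Our main proposition says that a continuum of classes forces every class to be as small as symmetry permits. Its hypothesis is
$$f_T(S)\ \text{contains an interval for some }T.\tag{$*$}$$

**Proposition 3.3 (Rigidity).** *Let $\Delta>1$, and let $\mathcal D$ be any world satisfying $(*)$. Then either every class is a single point, or $\mathcal D$ is symmetric about a point $c$ and the classes are the sets $\{x,2c-x\}$, $x\in S$.*

**Intuition of the proof.** Condition $(*)$ gives a one-parameter family of finite classes. Moving from one point of such a class to another defines a local analytic map that preserves all class potentials. It must therefore preserve their singularities. These are cusps on the real line when $\Delta$ is not an even integer, and complex poles when it is. In both cases the map is forced to be a reflection. Appendix B gives the proof.

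**Proposition 3.4.** *Under the hypotheses of Proposition 3.3, every world $\mathcal D'$ with the same tree densities is congruent to $\mathcal D$.*

*Proof.* The two worlds share $\Lambda$ and $Q$. Since $f_T(S)$ is a coordinate projection of $\Sigma$, the world $\mathcal D'$ also satisfies $(*)$.

In the first alternative of Proposition 3.3, $Q(s,s)=1$ for all $s$. In the second, $\nu_s$ gives equal weight to $x$ and $2c-x$, because its potential agrees at these points. Hence
$$Q(s,s)=\tfrac12\big(1+\kappa(2|x-c|)\big),$$
which is not identically 1. So both worlds fall under the same alternative.

In the first case, write $x_s$ and $x_s'$ for the points of type $s$ in the two worlds. Then $\kappa(x_s-x_{s'})=Q(s,s')=\kappa(x'_s-x'_{s'})$. Thus $x_s\mapsto x_s'$ extends to an isometry, and it carries $\mathcal D$ to $\mathcal D'$. In the second case, $\Lambda$ and the diagonal of $Q$ determine the law of $|x-c|$. This determines a symmetric world up to translation. ∎

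*Proof of Theorem 2.2(b).* Suppose $(*)$ fails. Then each $f_T$ is constant on each component of $S$, so there are finitely many classes. They are closed, and each $\nu_s$ is the normalized restriction of $\mathcal D$ to its class. By Lemma 3.2, $\mathcal D$ is blocklike, contrary to assumption. Hence $(*)$ holds.

By Lemma 3.1,
$$\rho(\tau_{\widehat{\mathcal D}},\tau_{\mathcal D})\le2\rho(\hat\tau,\tau_{\mathcal D})\to0$$
in probability. The worlds $\mathcal D'$ with $\operatorname{dist}(\mathcal D',\mathcal D)\ge\epsilon$ form a compact set. On this set $\rho(\tau_{\mathcal D'},\tau_{\mathcal D})$ is continuous, and it is positive by Proposition 3.4. This proves consistency.

Finally, take $T$ as in $(*)$. The law of $f_T$ has infinite support under $\mathcal D$ and finite support under any blockmodel. Both laws have bounded support, so some moment differs. That moment is a tree density, and Lemma 3.1 gives a test with vanishing error. ∎

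## 4 Worlds that hide

All our negative results use one lemma, which holds in any dimension. Let $X$ and $Y$ be independent samples from a compactly supported $\mathcal D$. A Borel labelling $\ell$ of the latent space, with values in a Euclidean space, is *equitable* if
$$\mathbb E[\kappa(X-Y)\mid X,\ell(Y)]=Q(\ell(X),\ell(Y))\quad\text{a.s.}$$
for a symmetric function $Q$. The *quotient model* draws labels from $\ell_*\mathcal D$ and links pairs with probabilities $aQ/n$.

**Lemma 4.1.** *Let $\ell$ be equitable, and suppose $\kappa(X-Y)\ge\kappa_->0$ almost surely. If $b=2a(1-\kappa_-)^2/\kappa_-$ is at most $1/8$, then $\mathbb P_n(\mathcal D)$ is within $6b^{3/2}$ of the quotient model in total variation.*

The proof is in Appendix C. For $b>1/8$ the trivial bound 1 is also $O(b^{3/2})$. Theorem 2.2(a) follows by labelling each point with its block. In particular, a regular world is within $Ca^{3/2}$ of an Erdős–Rényi graph.

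### 4.1 On the line

For $x\ne0$,
$$\kappa''(x)=-\Delta|x|^{\Delta-2}\,\frac{(\Delta-1)-(\Delta+1)|x|^\Delta}{(1+|x|^\Delta)^3}.\tag{1}$$

*Proof of Theorem 2.3.* (i) This is the classical equilibrium-measure argument. Let $\mathcal D$ minimize $\mathcal E=\iint\kappa(x-y)\,\mathcal D(dx)\mathcal D(dy)$. Perturbing towards a point mass shows that $d\ge\mathcal E$ on $[0,L]$. The $\mathcal D$-average of $d$ is $\mathcal E$, so $d=\mathcal E$ on $S$.

By (1), $\kappa$ is strictly convex on $(0,\infty)$. Thus $d$ would be below $\mathcal E$ inside any gap of $S$. Since $\kappa$ is strictly decreasing there, $d$ would also be below $\mathcal E$ outside the convex hull of $S$. Hence $S=[0,L]$.

(ii) In a blocklike world, $d$ takes finitely many values on $S$. For $\Delta>1$ it is $C^1$, and $d'(\max S)<0$ unless $S$ is a single point. So $d$ is injective near $\max S$, which must be isolated. The same argument applies to $\min S$.

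(iii) See Appendix D.

(iv) The function $d$ is real analytic, positive, and tends to zero at infinity. Its level sets are therefore finite. Since it takes finitely many values on $S$, the support is finite. ∎

### 4.2 In dimension 16

*Proof of Theorem 2.5.*

**Step 1. The two bodies.** Identify $\mathbb R^8$ with pairs of quaternions. Put $P_0(u,v)=(u,-v)$, and let $P_1,\dots,P_4$ be the maps $(u,v)\mapsto(ev,\bar eu)$ for $e=1,i,j,k$. These five matrices are symmetric, square to $I$, and anticommute. Their product is $-I$.

On $\mathbb R^{16}$ define
$$P_l^\pm=P_l\oplus(\pm P_l),\qquad F^\pm(x)=\sum_{l=0}^4\langle P_l^\pm x,x\rangle^2,\qquad \Omega^\pm=\{x:|x|^4+\eta F^\pm(x)\le1\}.$$
For small $\eta>0$ the defining quartics have positive definite Hessian away from 0. So the bodies are convex with smooth boundaries.

**Step 2. They have the same quotient model.** Use the labelling
$$\ell^\pm(x)=\big(|x|^2,\langle P_0^\pm x,x\rangle,\dots,\langle P_4^\pm x,x\rangle\big).$$
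For $\theta\in\mathbb R^5$, let $B=\sum_l\theta_lP_l^\pm$. Then $B^2=|\theta|^2I$ and $\operatorname{tr}B=0$. Take $\beta>|\theta|$ and $t>0$, and put $D=(\beta+t)^2-|\theta|^2$. The matrix $(\beta+t)I+B$ has determinant $D^8$ and inverse $((\beta+t)I-B)/D$. Hence
$$\int_{\mathbb R^{16}} e^{-t|x-y|^2-\beta|y|^2-\langle By,y\rangle}dy=\frac{\pi^8}{D^4}\exp\Big(-t|x|^2+\frac{t^2}{D}\big((\beta+t)|x|^2-\langle Bx,x\rangle\big)\Big).$$

The left side is the Laplace transform of the image of Lebesgue measure under $y\mapsto(|x-y|^2,\ell^\pm(y))$. The right side is a function of $\ell^\pm(x)$, and it is the same function for both signs. By uniqueness of Laplace transforms, the image measure also depends only on the label of $x$.

Membership in $\Omega^\pm$ is the same condition on the label for both signs. So, for $Y\sim\mathcal D^\pm$, the joint law of $(|x-Y|,\ell^\pm(Y))$ depends only on the label of $x$, and not on the sign. Taking $x=0$ shows that the two label distributions agree. It follows that both labellings are equitable, with the same quotient model.

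Lemma 4.1 and the triangle inequality give the stated bound. The argument also applies to the dilates, for which $\kappa_-\to1$ as $\lambda\to0$.

**Step 3. They are not congruent.** Both bodies are symmetric about 0, so a congruence would be an orthogonal map. By homogeneity it would carry $F^+$ to $F^-$. Contracting the fourth derivative of $F^\pm/8$ with a symmetric matrix $M$ gives the operator
$$\mathcal A^\pm(M)=\sum_l\operatorname{tr}(P_l^\pm M)P_l^\pm+2\sum_lP_l^\pm MP_l^\pm .$$
The operators $\mathcal A^+$ and $\mathcal A^-$ would then have the same spectrum.

The five maps $M\mapsto P_l^+MP_l^+$ are commuting self-adjoint involutions. Their product is the identity, since $P_0^+\cdots P_4^+=-I$. They cannot all act as $-1$ on a common eigenvector, so their sum is at least $-3$. The first term of $\mathcal A^+$ is positive semidefinite. Thus every eigenvalue of $\mathcal A^+$ is at least $-6$.

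On the other hand, $M=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ anticommutes with every $P_l^-$, so $\mathcal A^-(M)=-10M$. The spectra differ. ∎

## A Types and class potentials

This appendix proves Lemma 3.2.

The measure $\Lambda$ lives on a countable product of copies of $[0,1]$. Its mixed moments are tree densities, so the tree densities determine it. By the Stone–Weierstrass theorem, the coordinates $s\mapsto s_T$ span a dense subspace of $C(\Sigma)$.

Disintegrate $\mathcal D=\int\nu_s\,\Lambda(ds)$ over $\ell$. Let $T^+$ be $T$ with a new root attached above the old one. Then
$$\int U_s(x)\,s_T\,\Lambda(ds)=f_{T^+}(x).\tag{2}$$
If $x,x'\in S$ have the same type, (2) gives $U_s(x)=U_s(x')$ for almost every $s$. Apply this to a countable dense set of such pairs. By continuity of $U_s$, for almost every $s$ the measure $\nu_s$ is carried by $C_s$ and its potential is constant on every class.

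These good values of $s$ are dense in $\Sigma$. For any other $s$, redefine $\nu_s$ as a weak limit of good measures $\nu_{s_j}$ with $s_j\to s$. Both properties pass to the limit, because $\ell$ and $\kappa$ are continuous.

For $x\in C_{s'}$ and $y\in C_s$, we now have $Q(s,s')=U_s(x)=U_{s'}(y)$. The last expression is continuous in $y$. Since $\ell:S\to\Sigma$ is a quotient map, $Q(\cdot,s')$ is continuous. Equation (2) becomes
$$\int Q(s,s')\,s_T\,\Lambda(ds)=s'_{T^+}.$$
These integrals determine the continuous function $Q(\cdot,s')$ on the support of $\Lambda$. ∎

## B Analysis of the classes

This appendix proves Proposition 3.3.

**Step 1. Find an analytic family of finite classes.** We use the following fact twice. Let $f>0$ be $C^1$ on $\mathbb R$ and tend to zero at infinity. Its critical values form a closed subset of $(0,\infty)$, which is null by Sard's theorem. So every interval in its range contains an open interval $J$ of regular values. The set $f^{-1}(J)$ is a finite disjoint union of arcs, each mapped diffeomorphically onto $J$.

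Apply this to the function $f_T$ in $(*)$, with $J\subset f_T(S)$. Its level sets over $J$ are finite, so some class $C_s$ is finite. Also, the parts of $S$ on the finitely many arcs map to closed sets covering $J$. One of these sets has interior, so $S$ contains an interval $I$.

The potential $F=U_s$ is a finite positive combination of translates of $\kappa$. It is analytic on each component of the complement of the atoms of $\nu_s$, and we claim it is nonconstant there. If $\Delta$ is an integer, it agrees there with a nonzero rational function vanishing at infinity. If $\Delta$ is not an integer, constancy next to an atom would make $1/(1+u^\Delta)$, $u>0$, extend analytically across 0, which is impossible.

So $F(I)$ contains an interval. Apply the fact to $F$, with $J\subset F(I)$ avoiding the value of $F$ on $C_s$. We obtain analytic arcs $y_j(t)$, $t\in J$, with $F(y_j(t))=t$.

The finitely many conditions "$y_i(t)\in S$" and "$\ell(y_i(t))=\ell(y_j(t))$" are closed in $t$, so their boundaries are nowhere dense. Shrink $J$ so that each condition holds everywhere or nowhere. Since $F$ is constant on classes, after relabelling we have classes
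$$\{y_1(t),\dots,y_k(t)\},\qquad t\in J,$$
with potentials
$$V_t=\sum_lw_l(t)\,\kappa(\cdot-y_l(t)),\qquad w_l(t)\ge0,\quad\sum_lw_l(t)=1.$$
We assume no regularity of the weights. Each map $\sigma=y_j\circ y_i^{-1}$ is an analytic diffeomorphism between intervals, and on its domain
$$V_t\circ\sigma=V_t\qquad\text{for all }t\in J.\tag{3}$$

Steps 2 and 3 show that either $k=1$, or $k=2$ and $y_2\circ y_1^{-1}$ is a reflection.

**Step 2. The case where $\Delta$ is not an even integer.** Fix $t$ and $i\ne j$. Put $y=y_i(t)$ and
$$h(u)=\frac{|\sigma(y+u)-\sigma(y)|}{|u|},$$
which is positive and analytic near 0. Evaluate (3) at $y+u$. All terms but one on each side are analytic at $u=0$. Hence so is
$$A(u)=w_j\kappa(uh(u))-w_i\kappa(u)=\sum_{m\ge0}(-1)^m\big(w_jh(u)^{m\Delta}-w_i\big)|u|^{m\Delta}.\tag{4}$$

Write $w_jh(u)^\Delta-w_i=b_0+b_1u+O(u^2)$. Since $2\Delta>\Delta+1$,
$$A(u)-A(0)=-b_0|u|^\Delta-b_1u|u|^\Delta+o(|u|^{\Delta+1}).$$
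As $\Delta$ is not an even integer, no analytic function is asymptotic on both sides of 0 to a nonzero multiple of $|u|^\Delta$ or of $u|u|^\Delta$. So $b_0=b_1=0$.

The equation $b_0=0$, for all pairs $i,j$, shows that every weight is positive. Then $b_1=0$ gives $h'(0)=0$, that is, $\sigma''(y)=0$. Since $t$ was arbitrary, $\sigma$ is affine and $h$ is constant.

Now the coefficients in (4) are constants. Each one with $m\Delta\notin2\mathbb Z$ must vanish, since the first nonzero one would contradict analyticity. This applies to $m=1$ and to at least one of $m=2,3$. Hence $h=1$ and $w_i=w_j$.

We may therefore reparametrize so that $y_j(t)=y_j+e_jt$, with $e_j=\pm1$, and all weights equal $1/k$. The sum
$$\sum_l\kappa(y_i+e_it'-y_l-e_lt)$$
does not depend on $i$. Applying $\partial_{t'}-\partial_t$ at $t=t'=0$ shows that neither does
$$2e_i\sum_{l:\,e_l=e_i}\kappa'(y_i-y_l).$$
If two or more points shared a sign, this expression would have strictly opposite signs at the leftmost and rightmost of them. So each sign occurs at most once, as claimed.

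**Step 3. The case where $\Delta$ is an even integer.** Now each $V_t$ is rational. Let $Z$ be the set of roots of $\zeta^\Delta=-1$. They are non-real, and $\kappa$ has residue $-\zeta/\Delta$ at $\zeta$. The poles of $V_t$ lie among the points $y_l(t)+\zeta'$ with $\zeta'\in Z$.

Relabel so that $w_1(t)>0$ for infinitely many $t$, and fix $\zeta\in Z$. For these $t$, the point $y_1(t)+\zeta$ is a pole of $V_t$. Indeed, any term with a pole at this point has $\operatorname{Im}\zeta'=\operatorname{Im}\zeta$, so the residues cannot cancel.

By Lüroth's theorem, the subfield of $\mathbb C(z)$ generated by all the $V_t$ equals $\mathbb C(\phi)$ for a nonconstant rational function $\phi$. By (3), $\phi\circ\sigma=\phi$. Consider the plane curve
$$\Gamma=\{(z,z')\in\mathbb C^2:\phi(z)=\phi(z')\},$$
with values compared on the Riemann sphere. It contains the graph of each $\sigma$ and has no vertical component. Each $V_t$ is a rational function of $\phi$. So if $(z,z')\in\Gamma$ and $z$ is a pole of $V_t$, then $z'$ is also a pole.

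Consequently, every irreducible component $X$ of $\Gamma$ contains infinitely many points of the form $(y_1(t)+\zeta,\;y_l(t)+\zeta')$. Such a point lies in $\Gamma+(\zeta,\zeta')$. Hence $X=X'+(\zeta,\zeta')$ for some component $X'$ and some $\zeta'\in Z$.

Iterate this. There are finitely many components, so one repeats, and it is invariant under a translation whose first coordinate is a positive multiple of $\zeta$. An irreducible curve invariant under a nonzero translation is a line. Since $X$ is a translate of that component, $X$ is a line too.

Thus every $\sigma$ is a real affine map preserving $\phi$. Such maps form a finite group, because the fibres of $\phi$ have bounded size. A finite group of real affine maps of the line contains only the identity and at most one reflection. This proves the claim.

**Step 4. Pass to all classes.** If $k=1$, two points of the same class are equidistant from $y_1(t)$ for every $t\in J$. They therefore coincide, and all classes are single points.

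If $k=2$, translate the centre of the reflection to 0. Then $\{y,-y\}$ is a class for every $y$ in an interval $J'\subset(0,\infty)$. Its two weights are equal, because its potential agrees at $y$ and $-y$. Put
$$\psi_x(y)=\kappa(y-x)+\kappa(y+x).$$
If two points of one class have absolute values $x$ and $x'$, then $\psi_x=\psi_{x'}$ on $J'$. Suppose $x<x'$, and shrink $J'$ to avoid both.

If $\Delta$ is not an integer, each of the four terms has the form $1/(1+(\pm(y-c))^\Delta)$ on $J'$. It continues meromorphically to the upper half-plane, and across every real point except its branch point $c$. Exactly one term has $c=-x'$, which contradicts the identity.

If $\Delta$ is an integer, put $g(y)=1/(1+y^\Delta)$. On $J'$, the function $\psi_x$ agrees with a rational function whose expansion at infinity is
$$\begin{cases}-2\Delta x\,y^{-\Delta-1}+O(y^{-\Delta-2})&\text{if $\Delta$ is odd and $x$ lies to the right of }J',\\[2pt] 2g(y)+x^2g''(y)+O(y^{-\Delta-4})&\text{otherwise.}\end{cases}$$
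The two cases have different leading orders, and in each case the expansion determines $x$. This is again a contradiction.

So every class lies in a set $\{x,-x\}$. Write its measure as $w\delta_x+(1-w)\delta_{-x}$. Its potential agrees at $y$ and $-y$ for $y\in J'$, so
$$(2w-1)\big(\kappa(y-x)-\kappa(y+x)\big)=0.$$
For $x\neq0$ this forces $w=1/2$. Thus every $\nu_s$ is symmetric, and so is $\mathcal D$. ∎

## C Comparison with the quotient model

This appendix proves Lemma 4.1.

Reveal the labels in both models, which can only increase the distance. Given the label of node $i$, draw two conditionally independent positions $x_i$ and $x_i'$. Let $p_{ij}$ and $p'_{ij}$ be the resulting link probabilities, and let $q_{ij}$ be the link probability in the quotient model. Squaring the likelihood ratio and averaging over the edges gives
$$1+\chi^2=\mathbb E\prod_{i<j}(1+H_{ij}),\qquad H_{ij}=\frac{(p_{ij}-q_{ij})(p'_{ij}-q_{ij})}{q_{ij}(1-q_{ij})}.$$
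Since $q_{ij}\le1/2$, we have $|H_{ij}|\le b/n$. By equitability, $H_{ij}$ has mean zero given $x_i$, $x_i'$ and the label of $j$.

Expand the product over edge sets. An edge set with a vertex of degree one contributes zero. Every other nonempty edge set has $v\ge3$ non-isolated vertices and at least $v$ edges. With $\lambda_v=bv^2/(2n)\le bv/2$,
$$\chi^2\le\sum_{v=3}^n\binom nv\sum_{m\ge v}\frac{\lambda_v^m}{m!}\le\sum_{v=3}^n\Big(\frac{en}v\Big)^v e^{\lambda_v}\Big(\frac{e\lambda_v}v\Big)^v\le\sum_{v\ge3}\Big(\frac{e^{2+b/2}\,b}2\Big)^v .$$
For $b\le1/8$ this is at most $\sum_{v\ge3}(4b)^v\le128b^3$. Hence $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le6b^{3/2}$. ∎

## D An interval hidden between two atoms

This appendix proves Theorem 2.3(iii). We place two atoms so that their potential has a local minimum midway between them. We then fill this minimum with a small continuous mass.

Let $\alpha=\Delta-1\in(0,1)$ and $\gamma=\min(2\alpha,1)>\alpha$. Write $C^\gamma$ for the Hölder space, with $\gamma=1$ meaning Lipschitz.

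**Step 1. Invert the leading singularity.** Put $\varpi(v)=(1-v^2)^{-\alpha/2}$ and $p_0=\sin(\pi\alpha/2)/\pi$. For $|u|<1$, define
$$\mathsf Gp(u)=\int_{-1}^1|u-v|^{\alpha-1}\varpi(v)p(v)\,dv.$$
We use two formulas of M. Riesz (see [Lan72, Appendix] and [BGR61]):
$$\mathsf Gp_0=1,\qquad \mathsf G\Big[\frac{p_0\,(y^2-1)^{\alpha/2}}{|y-\cdot|}\Big](u)=|u-y|^{\alpha-1}\quad(|y|>1).\tag{5}$$

Extend each $f\in C^\gamma[-1,1]$ to $\mathbb R$ by interpolating linearly to zero at $\pm2$. The Riesz potential inverts the fractional Laplacian. So $f=|\cdot|^{\alpha-1}*r$, where, for a suitable constant $c_\alpha$,
$$r(y)=c_\alpha\int\frac{f(y)-f(y')}{|y-y'|^{1+\alpha}}\,dy'.$$
Since $\gamma>\alpha$, we have $|r(y)|\le C\|f\|_{C^\gamma}(1+|y|)^{-1-\alpha}$. Define
$$\mathsf Hf(v)=\frac{r(v)}{\varpi(v)}+p_0\int_{|y|>1}\frac{(y^2-1)^{\alpha/2}}{|y-v|}\,r(y)\,dy.$$
The inequality $|y-v|\ge|y|-1$ shows that $\mathsf H:C^\gamma\to L^\infty$ is bounded. It preserves evenness, and (5) gives $\mathsf G\mathsf Hf=f$.

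**Step 2. Place the atoms.** Unit atoms at $\pm z$ have potential $\psi_z(x)=\kappa(x-z)+\kappa(x+z)$. With $\xi=z^\Delta$,
$$\psi_z(0)-\psi_z(z)=\frac{\xi\,(2^\Delta-2-2^\Delta\xi)}{(1+\xi)(1+2^\Delta\xi)}.\tag{6}$$
This changes sign at $z_0=(1-2^{1-\Delta})^{1/\Delta}<1$.

Since $2^\Delta>\Delta+1$, we have $z_0^\Delta>(\Delta-1)/(\Delta+1)$. So $\kappa''(z_0)>0$ by (1). Fix $0<z_-<z_0<z_+<1$ such that $\psi_z''(0)=2\kappa''(z)>0$ on $[z_-,z_+]$.

**Step 3. Flatten the potential.** By (1),
$$\kappa''(\epsilon u)=-\Delta\alpha\,\epsilon^{\alpha-1}\big(|u|^{\alpha-1}+R_\epsilon(u)\big),\qquad R_\epsilon(u)=\epsilon^\Delta|u|^{2\alpha}\chi(\epsilon^\Delta|u|^\Delta),$$
where $\chi$ is smooth on $[0,\infty)$. Thus $\|R_\epsilon\|_{C^\gamma[-2,2]}=O(\epsilon^\Delta)$.

Let $v_{z,\epsilon}(u)=\psi_z''(\epsilon u)/\psi_z''(0)$. As $\epsilon\to0$, this tends to 1 in $C^\gamma[-1,1]$, uniformly for $z\in[z_-,z_+]$. For small $\epsilon$, the map
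$$p\mapsto p_0+\mathsf H\big(v_{z,\epsilon}-1-R_\epsilon*(\varpi p)\big)$$
is a contraction on the even functions in $L^\infty(-1,1)$. Its fixed point $p$ is continuous in $z$. It tends uniformly to $p_0$ as $\epsilon\to0$, so it is positive for small $\epsilon$. It satisfies
$$\mathsf Gp+R_\epsilon*(\varpi p)=v_{z,\epsilon}.$$

Let $\mu$ be the image of $\varpi p\,du$ under $u\mapsto\epsilon u$, and put
$$\mathcal D_z=\delta_{-z}+\delta_z+\frac{\epsilon^{1-\alpha}\,\psi_z''(0)}{\Delta\alpha}\,\mu .$$
Since $\kappa'$ is absolutely continuous, $(\kappa*\mu)''=\kappa''*\mu$. The equation for $p$ therefore gives $(\kappa*\mathcal D_z)''=0$ on $(-\epsilon,\epsilon)$. This potential is even, so it is constant on $[-\epsilon,\epsilon]$.

**Step 4. Match the levels.** The continuous part has mass $O(\epsilon^{1-\alpha})$. So the difference between the potential of $\mathcal D_z$ at 0 and at $z$ converges to (6), uniformly in $z$. This difference is continuous in $z$. For small $\epsilon$ it therefore vanishes at some $z\in(z_-,z_+)$.

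Normalize this $\mathcal D_z$ and translate it into $[0,2]$. The result is a regular world $\mathcal D$ with the required support. Its constant degree $\bar d$ is within $O(\epsilon^{1-\alpha})$ of $\frac12(1+\kappa(2z))$. For small $\epsilon$, we thus have $\bar d=\frac12(1+\kappa(r_0))$ for some $r_0\in(0,2)$.

The world $\mathcal D'=\frac12(\delta_0+\delta_{r_0})$ is regular with the same degree. By Lemma 4.1, both graph laws are within $Ca^{3/2}$ of the Erdős–Rényi law with edge probability $a\bar d/n$. The triangle inequality completes the proof. ∎
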